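# Single-Unit Commitment with Ramping under Nested Convex Risk Measures: A Tight Quadratic Bound and a Polynomial Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the commitment of one thermal unit on a scenario tree with $N$ nodes, with ramping and minimum up- and down-time constraints, when costs are aggregated by nested convex nondecreasing risk measures. Generating costs are convex, or convex on each of several given operating zones. Costs and risk measures are accessed only by evaluation. For convex costs we prove that every cost-to-go function has $O(N^2)$ convex pieces, however finely the output is discretized, and that this order is attained. For outputs in $\{0,\dots,U\}$ we derive an exact algorithm that is polynomial in $N$, the number of zones and $\log U$. For real outputs, Lipschitz costs and translation-equivariant risk measures, its dependence on the accuracy is logarithmic. For rational piecewise-linear costs and polyhedral coherent risk measures, it yields an exact optimum in polynomial time. Nesting is essential: with a mean-CVaR objective on the total cost, the problem is NP-hard.

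**Keywords:** *Unit Commitment, Ramping Constraints, Risk Measures, Scenario Trees, Davenport–Schinzel Sequences*

## 1 Introduction

The Risk-Averse Single-Unit Commitment problem (R1UC) asks when to run a thermal unit, and at what output, while prices are revealed along a scenario tree. At each node, the possible future costs are summarized by a risk measure, such as the expectation, the conditional value-at-risk (CVaR), the worst case, or the worst expectation over a set of distributions. Nesting these measures is the standard way to obtain a time-consistent objective [11], and it has been applied to unit commitment in [9]. The single-unit case is the problem faced by a producer who schedules a plant against uncertain prices.

With a single scenario of $n$ periods, the problem is well understood. Frangioni and Gentile [7] enumerate the $O(n^2)$ intervals during which the unit may stay on. They solve the convex dispatch problem of each interval by constructing its value function explicitly, in $O(n^3)$ total time for quadratic costs. Wuijts, van den Akker and van den Broek [14] obtain a large practical speedup by keeping only the lower envelope of such functions.

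Neither ingredient carries over to (R1UC). After a start-up, the unit stays on over a *subtree*, and there can be exponentially many subtrees. Moreover, a risk measure creates breakpoints of its own, and need not map quadratic pieces to quadratic pieces. One can tabulate the value functions on a grid [1], but the work is then at least proportional to the number of grid points.

The closest published result we know is due to Pan, Zhou and Guan [10]. They minimize the expected cost on a scenario tree, for convex piecewise-linear costs and a unit with constant limits and a single ramp rate. In that setting the outputs can be restricted to a finite list of candidates, and their algorithm is linear in $N$ for a fixed list. No such list is available for general costs or under risk aversion.

We show that (R1UC) can nevertheless be solved efficiently, with all output and ramp limits depending on the node. The main step is structural. If the costs are convex and the risk measures are convex and nondecreasing, then the optimal subtree changes only $O(N^2)$ times as the current output sweeps its range. An example shows that $\Omega(N^2)$ changes can occur. Our algorithm stores these switching points and one target output between consecutive ones, and it evaluates value functions by simulation. With $n$ periods, minimum up-time $\tau^+$ and outputs in $\{0,\dots,U\}$, it finds an optimum using $O(\tau^+nN^3\log U)$ evaluations. Piecewise convex costs, and hence prohibited operating zones, are covered as well.

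Related counting questions have been studied outside power systems. Carlson and Eppstein [4] show that the optimal pruning of a tree changes at most $2N$ times when the node weights are linear in a parameter. Linear bounds on the number of pieces also underlie the algorithms for quadratic problems on trees in [2, 6]. Kolmogorov, Pock and Rolinek [8] consider recursions that, like ours, truncate a nonconvex function at each node, and obtain only an exponential bound. Our count uses the Davenport–Schinzel bound of order two [5], heavy paths [13], a splitting of the tree in the spirit of [3], and the random doubling thresholds familiar from online algorithms. The projection formula (9) is taken from [7].

Section 2 states the model and the main theorem, and Section 3 gives the recursion. Section 4 proves the quadratic bound, which Section 5 turns into an algorithm. Section 6 shows that the bound is tight and that nesting cannot be dropped. Section 7 concludes.

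## 2 Formulation

Let $T$ be a tree with root $o$ and $N$ nodes, whose root-to-leaf paths have at most $n$ nodes. We write $C(v)$ for the children of $v$, $T_v$ for the subtree rooted at $v$, and $N_v=|T_v|$. At node $v$ we choose the commitment $x_v\in\{0,1\}$ and, if $x_v=1$, the output $p_v$.

Until the end of Section 5, outputs are integers in $[0,U]$, with $U\ge2$, and intervals are sets of consecutive integers. A function $g:\mathbb Z\to\mathbb R\cup\{+\infty\}$ is *convex* if it satisfies the usual inequality at every three integers. Equivalently, its domain $\operatorname{dom}g=\{g<+\infty\}$ is an interval on which its successive differences are nondecreasing.

The generating cost $f^v$ is finite exactly on $b_v\ge1$ given disjoint subintervals of $[0,U]$, called *zones*, and is convex on each of them. A convex cost with lower and upper output bounds has $b_v=1$. We set
$$m_v=\sum_{w\in T_v}(b_w+1),\qquad M=m_o ,$$
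so that $M=2N$ for convex costs.

For each node $c$ with parent $v$ we are given integers $\Delta_-^c,\Delta_+^c,\bar l^c,\bar u^c\in[0,U]$, and we require
$$p_v-\Delta_-^c\le p_c\le p_v+\Delta_+^c\qquad\text{if }x_v=x_c=1, \tag{1}$$
$$p_c\le\bar l^c\quad\text{if }x_v=0,\ x_c=1,\qquad\qquad p_v\le \bar u^c\quad\text{if }x_v=1,\ x_c=0. \tag{2}$$
Along every path, the unit must stay on for $\tau^+\ge1$ periods after a start-up, and off for $\tau^-\ge1$ periods after a shut-down, unless the path ends first. The state at the root is given, including the output and the time since the last switch.

The cost $g_v$ incurred at $v$ is $f^v(p_v)$ if the unit is on, and a constant $e^v$ if it is off. If the unit starts at $v$ after $d$ periods off, a start-up cost $SU^v(d)\in\mathbb R\cup\{+\infty\}$ is added. We enforce the minimum down-time by setting $SU^v(d)=+\infty$ for $d<\tau^-$.

Each inner node has a *risk measure* $\rho^v:\mathbb R^{C(v)}\to\mathbb R$, assumed only to be convex and nondecreasing in each argument. We set $\rho^v=+\infty$ if some argument is $+\infty$, and $\rho^v=0$ at the leaves. Problem (R1UC) is to minimize $Z_o$, where
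$$Z_v=g_v+\rho^v\big((Z_c)_{c\in C(v)}\big). \tag{3}$$
The main examples have the form
$$\rho^v(z)=\max\{\pi^\top z:\pi\in\Pi_v\}, \tag{4}$$
with $\Pi_v$ a nonempty closed set of probability vectors. A single vector $\bar\pi$ gives the expectation, and the whole simplex gives the robust problem. The vectors with $\pi\le\bar\pi/\alpha$ give $\mathrm{CVaR}_\alpha$, the mean of the worst fraction $\alpha$ of the outcomes.

An *oracle call* is one exact evaluation of some $f^v$ or $\rho^v$.

**Theorem 1** *For integer outputs, costs that are convex on each zone, and convex nondecreasing risk measures, one can solve (R1UC), or detect its infeasibility, with $O(\tau^+nNM^2\log U)$ oracle calls and $O(\tau^+nNM^2\log^2U)$ further arithmetic operations and comparisons.*

## 3 The dynamic programming recursion

For $0\le r<\tau^+$, let $V_v^r(p)$ be the least value of $Z_v$ when the unit is on at $v$, has output $p$, and must stay on for $r$ more periods. A start-up cost at $v$ is not included. Let $O_v^d$ be the least value of $Z_v$ when $v$ is the $d$-th consecutive period off. Only $O(n)$ values of $d$ are needed at each node. We write $K_c=O_c^1$ for the value of shutting down at $c$.

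Given the state at $v$, the decisions in the subtrees of different children are independent. Since $\rho^v$ is nondecreasing, each subtree can be optimized separately. Define
$$R_c^r(p)=\min\{V_c^r(q):p-\Delta_-^c\le q\le p+\Delta_+^c\}, \tag{5}$$
$$W_c(p)=\begin{cases}\min\{R_c^0(p),K_c\}&\text{if }p\le\bar u^c,\\ R_c^0(p)&\text{otherwise.}\end{cases} \tag{6}$$
Then
$$V_v^0=f^v+\rho^v\big((W_c)_{c\in C(v)}\big),\qquad V_v^r=f^v+\rho^v\big((R_c^{r-1})_{c\in C(v)}\big)\quad(r\ge1), \tag{7}$$
$$O_v^d=e^v+\rho^v\Big(\big(\min\{O_c^{d+1},\ SU^c(d)+Y_c\}\big)_{c\in C(v)}\Big),\qquad Y_c=\min_{q\le\bar l^c}V_c^{\tau^+-1}(q). \tag{8}$$

We need three properties of the ramping step (5).

**Proposition 2** *Let $g:\mathbb Z\to\mathbb R\cup\{+\infty\}$ have a finite domain. Let $R(p)$ be its minimum over the window $[p-\Delta_-,p+\Delta_+]$, and let $q(p)$ be the smallest point of the window that attains $R(p)$, even if $R(p)=+\infty$.*

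*(a) The function $q$ is nondecreasing.*

*(b) If $g$ is convex, then so is $R$.*

*(c) Let $g$ be finite and convex on an interval $J$, and let $a$ be its smallest minimizer on $J$. Then $I=\{p:q(p)\in J\}$ is an interval, $R$ is finite and convex on $I$, and*
$$q(p)=\min\{p+\Delta_+,\ \max\{a,\ p-\Delta_-\}\}\qquad(p\in I). \tag{9}$$

*Proof.* (a) Suppose that $p<p'$ and $q(p')<q(p)$. Then both points lie in both windows. The choice of $q(p)$ gives $g(q(p))<g(q(p'))$, which contradicts the choice of $q(p')$.

(b) We may assume that the domain is nonempty. Let $a$ minimize $g$. Then $R(p)$ equals $g(p+\Delta_+)$ for $p\le a-\Delta_+$, equals $g(p-\Delta_-)$ for $p\ge a+\Delta_-$, and equals $g(a)$ in between. So the differences of $R$ are those of $g$, with zeros inserted at the minimum.

(c) The set $I$ is an interval by (a). For $p\in I$, replacing $g$ by $+\infty$ outside $J$ changes neither $R(p)$ nor $q(p)$, so (b) gives convexity. On $J$, the function $g$ decreases strictly up to $a$ and is nondecreasing afterwards, which gives (9). ∎

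A *convex partition* of $g$ is a partition of $\operatorname{dom}g$ into intervals on each of which $g$ is convex. Let $\kappa(g)$ be its least possible size.

By Proposition 2, step (5) does not increase $\kappa$. A convex nondecreasing function of convex functions is convex, so step (7) only overlays the partitions of its arguments. The difficulty lies in (6). The level $K_c$ may cross every convex piece twice, so $\kappa$ may double. Applied period by period, this observation gives a bound exponential in $n$.

## 4 Counting the convex pieces

The next theorem shows that the doubling cannot happen too often.

**Theorem 3** *Under the assumptions of Theorem 1, $\kappa(V_v^r)\le2m_v^2$ for all $v$ and $r$. For convex costs, $\kappa(V_v^r)\le 8N_v^2$.*

The proof rests on a combinatorial statement. A *pruning* of a rooted forest $F$ is a set of nodes, possibly empty, that contains the parent of each of its non-root members. As before, $T_y$ denotes the subtree rooted at $y$. A sequence of prunings $S_1,S_2,\dots$ is *admissible* if there are no node $y$ and indices $i<j<k$ such that
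$$S_i\cap T_y=S_k\cap T_y\ne\emptyset,\qquad y\notin S_j,\qquad y\text{ is a root or its parent is in }S_j. \tag{10}$$
In words, once a branch has been cut at its base, it never returns in a shape it had before the cut. A *change* is a pair of consecutive terms that differ.

**Proposition 4** *An admissible sequence on a forest $F$ has at most $|F|^2$ distinct nonempty terms and at most $2|F|^2$ changes.*

We first deduce the theorem and then prove the proposition.

*Proof of Theorem 3.* Fix $v$ and $r$. Replace $K_c$ by $+\infty$ at the descendants of $v$ at distance $1,\dots,r$. Then $V_v^r$ is produced by (5), (6) and the first formula in (7) alone, so we drop the superscripts.

For $p\in\operatorname{dom}V_v$, we construct an optimal solution from the top down, starting with $p_v=p$. Let $w$ be a node already *reached*, with output $p_w$, and let $c$ be a child of $w$.

- If $p_w\le\bar u^c$ and $K_c<R_c(p_w)$, we shut down at $c$, and no node of $T_c$ is reached.
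- Otherwise $c$ is reached, and $p_c$ is the smallest minimizer in (5).

Every reached node has $V_w(p_w)<+\infty$. By Proposition 2(a), $p_w$ is a nondecreasing function of $p$ on the set of those $p$ for which $w$ is reached.

We enlarge $T_v$ to a tree $\hat T$ with at most $m_v$ nodes by attaching extra leaves, called *markers*. Each node $w$ receives markers $w_1,\dots,w_{b_w-1}$, and each $w\ne v$ also receives a marker $w_0$. Number the zones of each node from left to right. The pruning $S(p)$ of $\hat T$ consists of the reached nodes $w$ together with

- each marker $w_j$, $j\ge1$, such that $p_w$ lies in a zone of index greater than $j$;
- the marker $w_0$, if the output of the parent of $w$ exceeds $\bar u^w$.

Each pruning $X=S(p)$ defines a restricted recursion in which all discrete choices are frozen. For an original node $w\in X$, let
$$V_w^X=f^w+\rho^w\big((W_c^X)_{c\in C(w)}\big)$$
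on the zone indicated by the markers of $w$, and $V_w^X=+\infty$ elsewhere. The functions $W_c^X$ are defined as follows.

- If $c\notin X$, then $W_c^X(t)=K_c$ for $t\le\bar u^c$, and $W_c^X(t)=+\infty$ otherwise.
- If $c\in X$, then $W_c^X(t)$ is the minimum of $V_c^X$ over the window of $t$, provided that $t$ lies on the side of $\bar u^c$ indicated by the marker $c_0$. On the other side, $W_c^X(t)=+\infty$.

Note that $W_c^X$ depends only on $X\cap\hat T_c$. Induction from the leaves gives three facts.

1. All the functions $V_w^X$ and $W_c^X$ are convex. This follows from Proposition 2(b) and the assumptions on $\rho^w$.
2. We have $V_w^X\ge V_w$ and $W_c^X\ge W_c$, and also $W_c^X\ge R_c$ if $c\in X$. Indeed, we have only removed options.
3. If $S(p)=X$, then at the outputs constructed from $p$ we have $V_w^X(p_w)=V_w(p_w)$ and $W_c^X(p_w)=W_c(p_w)$. Indeed, the options used by that solution remain available.

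We claim that the sequence of the $S(p)$, for $p\in\operatorname{dom}V_v$ in increasing order, is admissible. Suppose that (10) holds for a node $y$ and for $p<p'<p''$. The root belongs to every term, so $y$ has a parent $w$, and $w$ is reached in all three solutions. If $y$ is a marker, the monotonicity of the outputs shows that $y\in S(p)$ implies $y\in S(p')$, a contradiction.

So $y=c$ is an original node. Let $t\le t'\le t''$ be the three outputs at $w$. The middle solution shuts down at $c$, so
$$t'\le\bar u^c\qquad\text{and}\qquad K_c<R_c(t').$$
Hence $t\le\bar u^c$ and $c_0\notin S(p)$. Since $S(p)$ and $S(p'')$ agree on $\hat T_c$, it follows that $t''\le\bar u^c$ too. Thus shutting down was allowed but rejected at both $t$ and $t''$, and $W_c=R_c\le K_c$ at these two points.

Put $X=S(p)$. The prunings $S(p)$ and $S(p'')$ define the same function $W_c^X$, so fact 3 gives $W_c^X(t)\le K_c$ and $W_c^X(t'')\le K_c$. Facts 1 and 2 now give
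$$R_c(t')\le W_c^X(t')\le K_c,$$
a contradiction. This proves the claim.

Add an empty term at each end of the sequence. This preserves admissibility, since an empty end term can play none of the three roles in (10). By Proposition 4, the original sequence therefore has at most $2m_v^2$ maximal runs of equal terms.

Consider a run with term $X$. At its points, $V_v$ equals the convex function $V_v^X$. Between its first and last point we have $V_v\le V_v^X<+\infty$, so the run is an interval. The runs thus form a convex partition of $V_v$. ∎

*Proof of Proposition 4.* Let $\nu(F)$ be the largest number of distinct nonempty terms in an admissible sequence on $F$. Admissibility is preserved by taking subsequences and by adding empty terms at the ends.

**Changes and distinct terms.** If $S_i=S_k$ and $i<j<k$, then $S_i\subseteq S_j$. Otherwise, a node of $S_i\setminus S_j$ of least depth would satisfy (10). Hence no subsequence has the form $X,Y,X,Y$ with $X\ne Y$.

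A sequence on $d$ symbols with no such subsequence and no two equal consecutive terms has length at most $2d-1$ [5]. Here $d\le\nu(F)+1$, so
$$\text{an admissible sequence on }F\text{ has at most }2\nu(F)\text{ changes.} \tag{11}$$
It remains to prove $\nu(F)\le|F|^2$. This is trivial for the empty forest. Let $F$ be nonempty, and assume the bound for all smaller forests.

**Peeling the forest.** Put $F_0=F$. If $F_{h-1}$ is a single tree, obtain $F_h$ by deleting its root. If it has several trees, obtain $F_h$ by deleting a smallest tree. The process ends with $F_L=\emptyset$. Write $z_h=|F_h|$ and $s_h=z_{h-1}-z_h$. Then
$$z_{L-1}=s_L=1,\qquad z_{h-1}\le2z_h\quad(1\le h<L).$$
Set $\alpha_i=2s_i^2$ for $i<L$, and $\alpha_L=1$. We claim that
$$\nu(F_h)\le\Big(\sum_{i=h+1}^{l-1}s_i\Big)^2+\sum_{i=h+1}^{l}\alpha_i+2\nu(F_l)\qquad(0\le h<l\le L). \tag{12}$$

Take an admissible sequence on $F_h$. Let $P$ be the set of nodes removed by root deletions in steps $h+1,\dots,l$. If $P$ is nonempty, it is a path descending from a root of $F_h$ to some node $y$, and $T_y$ contains $F_{l-1}$.

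First consider the terms that do not contain all of $P$. They exist only if $P\neq\emptyset$, and they avoid $T_y$. They form an admissible sequence on $F_h\setminus T_y$, which has at most $z_h-z_{l-1}<|F|$ nodes. By induction, the number of distinct nonempty ones is at most the first summand in (12).

Next consider the terms that contain $P$. Remove $P$ from each of them, and add an empty term at both ends. The forest $F_h\setminus P$ is the disjoint union of $F_l$ and the whole trees deleted in steps $h+1,\dots,l$. Each of its roots is a root of $F_h$ or a child of a node of $P$. Hence the restriction of the sequence to $F_l$, or to any one of those trees, is admissible.

Every change of the sequence is a change of at least one of these restrictions. By (11), and by induction for the deleted trees, the number of changes is at most
$$\gamma=\sum_{i=h+1}^l\alpha_i+2\nu(F_l).$$
The sequence begins and ends with the same term, so it has at most $\max\{1,\gamma\}=\gamma$ distinct terms. This proves (12).

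**Chaining the inequalities.** We apply (12) along a random set of indices. Let $\theta$ be uniform on $[1,2)$, and for $\mu\ge1$ put
$$\omega(\mu)=2^{\,|\{k\ge0\,:\,\theta2^k<\mu\}|}.$$
The function $\omega$ is nondecreasing, with $\omega(1)=1$ and $\omega(2\mu)=2\omega(\mu)$. If $2^j\le\mu\le2^{j+1}$, then $\omega(\mu)$ equals $2^{j+1}$ with probability $\mu/2^j-1$, and equals $2^j$ otherwise. Therefore $\mathbb E\,\omega(\mu)=\mu$.

For $0\le h<L$, put $\mu_h=z_0/z_h$ and $\omega_h=\omega(\mu_h)$. Since $\mu_h\le2\mu_{h-1}$, the ratio $\omega_h/\omega_{h-1}$ is $1$ or $2$. Call $h$ a *pivot* if this ratio is $2$, and call $L$ a pivot too. For $1\le i\le j<L$, let
$$\chi_{ij}=(2\omega_{i-1}-\omega_j)^+ .$$
This equals $\omega_{i-1}$ if none of $i,\dots,j$ is a pivot, and $0$ otherwise.

Apply (12) from $0$ to the first pivot, then from each pivot to the next. The coefficient doubles with each application, exactly as $\omega_h$ does. Expanding the squares gives
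$$\nu(F)\le\sum_{j=1}^{L}\omega_{j-1}\alpha_j+\sum_{j=1}^{L-1}s_j\Big(s_j\chi_{jj}+2\sum_{i<j}s_i\chi_{ij}\Big). \tag{13}$$

If $\mu_j\le2\mu_{i-1}$, then $\omega_j\le2\omega_{i-1}$ for every $\theta$. Otherwise $\omega_j\ge2\omega_{i-1}$ for every $\theta$. In both cases, $\mathbb E\chi_{ij}=(2\mu_{i-1}-\mu_j)^+$. Taking expectations in (13), we obtain
$$\nu(F)\le z_0s_L+z_0\sum_{j=1}^{L-1}s_jA_j,\qquad A_j=s_j\Big(\frac4{z_{j-1}}-\frac1{z_j}\Big)+2\sum_{i<j}s_i\Big(\frac2{z_{i-1}}-\frac1{z_j}\Big)^+ .$$

**Bounding $A_j$.** Fix $j<L$ and put $t=z_{j-1}/z_j\in(1,2]$. The first term of $A_j$ equals $5-t-4/t$. The function $x\mapsto(2/x-1/z_j)^+$ is nonincreasing, and $s_i$ is the length of the real interval $[z_i,z_{i-1}]$. Hence the sum in $A_j$ is at most
$$\int_{z_{j-1}}^{2z_j}\Big(\frac2x-\frac1{z_j}\Big)dx=2\ln\frac2t-2+t .$$
It follows that
$$A_j\le1+t-\frac4t+4\ln\frac2t .$$
The right-hand side has derivative $(1-2/t)^2\ge0$ and equals $1$ at $t=2$. Thus $A_j\le1$, and $\nu(F)\le z_0\sum_{j=1}^Ls_j=|F|^2$. ∎

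## 5 Computing an optimal policy

Theorem 3 says nothing about the shape of a convex piece, which may have no short description. By (9), however, the optimal *decision* associated with a piece is described by one number: the unit ramps as far as it can towards a target. We therefore store only decisions.

For each node $c\ne o$, the algorithm computes the numbers $O_c^d$ and $Y_c$, together with the following objects.

- For each $r$, a *ramping table*. It lists at most $4m_c^2$ disjoint intervals whose union is $[0,U]\cap\operatorname{dom}R_c^r$, each with a target $a$. On each interval, $R_c^r$ is convex and the minimum in (5) is attained at the point (9).
- The *shut-down set* $\{p\in[0,\bar u^c]:K_c<R_c^0(p)\}$, written as a union of at most $4m_c^2+1$ intervals.

Suppose that these are known for all proper descendants of $v$. Then $V_v^r(p)$ can be evaluated from (7). If $f^v(p)=+\infty$, there is nothing to do. Otherwise, consider each child $c$. If $r=0$ and $p$ lies in the shut-down set of $c$, we use $K_c$. In all other cases we look up $p$ in the appropriate table of $c$ and evaluate recursively at the point (9), or return $+\infty$ if $p$ is absent.

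Each node of $T_v$ is visited at most once. So one *evaluation* takes $O(N_v)$ oracle calls and $O(N_v\log U)$ other operations.

We process the nodes from the leaves to the root. At node $v$, steps 1 to 4 below are carried out for every $r$, with $V=V_v^r$. Steps 4 and 5 are omitted at the root.

0) Compute the values $O_v^d$, including $K_v$, from (8).

1) Cut $[0,U]$ at the ends of the zones of $f^v$ and of the intervals in the children's tables used by (7). If $r=0$, also cut at the ends of the intervals in their shut-down sets. This gives $O(b_v+\sum_cm_c^2)=O(m_v^2)$ intervals. On each of them, $f^v$ and every argument of $\rho^v$ is either finite and convex or identically $+\infty$. The same therefore holds for $V$.

2) Call $p\in\operatorname{dom}V$ *singular* if $V(p-1)=+\infty$, or $V(p+1)=+\infty$, or $V(p-1)+V(p+1)<2V(p)$. A singular point is an endpoint of an interval in *every* convex partition of $V$. So we find all singular points by testing the endpoints from step 1, and by Theorem 3 there are $k\le4m_v^2$ of them, say $t_1<\dots<t_k$. Put $J_i=[t_i,t_{i+1}-1]$ if $V(t_i+1)<+\infty$, and $J_i=\{t_i\}$ otherwise. Both ends of every maximal interval of $\operatorname{dom}V$ are singular, so $J_1,\dots,J_k$ are well defined and form a convex partition of $V$.

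3) For each $i$, find the smallest minimizer $a_i$ of $V$ on $J_i$ by bisection on the sign of $V(p+1)-V(p)$, and store $V(a_i)$. If $r=\tau^+-1$ and $v\ne o$, then $Y_v$ is the least of $V(\bar l^v)$ and the values $V(a_i)$ with $a_i\le\bar l^v$.

4) Let $q(p)$ be the smallest minimizer of $V$ on $[p-\Delta_-^v,p+\Delta_+^v]$. By Proposition 2(c), it is either an end of this window or the leftmost best $a_i$ inside it. So $q(p)$ and $R_v^r(p)$ can be obtained from two evaluations and one range-minimum query on the stored values. Since $q$ is nondecreasing, two bisections determine each interval $I_i=\{p\in[0,U]:q(p)\in J_i\}$. By Proposition 2(c), the pairs $(I_i,a_i)$ with $I_i\ne\emptyset$ form the ramping table.

5) If $K_v=+\infty$, the shut-down set is empty. Otherwise, use the table for $r=0$. By convexity, each set $\{p\in I_i:R_v^0(p)\le K_v\}$ is an interval. It is found by one bisection for a minimizer of $R_v^0$ on $I_i$ and one on each side of that minimizer. The shut-down set is the complement of these intervals in $[0,\bar u^v]$.

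Step 2 discards the cuts that are no longer needed. This is what keeps the stored partitions within a factor of two of the bound in Theorem 3.

For each pair $(v,r)$, steps 1 to 5 use $O(m_v^2\log U)$ evaluations. Since $\sum_vN_v\le nN$, the total number of oracle calls is
$$O\Big(\tau^+\log U\sum_vm_v^2N_v\Big)=O(\tau^+nNM^2\log U).$$
Step 0 adds $O(nN)$ calls. Table look-ups, sorting and range-minimum queries in a balanced tree cost at most a further factor $O(\log U)$.

The optimal value is $V_o^r(p)$ or $O_o^d$, according to the initial state, and it is $+\infty$ exactly when the problem is infeasible. An optimal solution is recovered in one pass from the root, using the tables, the shut-down sets and the minimizers in (8). Theorem 1 is proved. ∎

Because $U$ enters only through its logarithm, the algorithm also handles real outputs. In the *real version* of (R1UC), the zones of a node are closed real intervals that meet at most in endpoints. Each zone carries a convex cost function, and at a shared endpoint the smallest value applies. The zone endpoints, the initial output and the limits in (1) and (2) are still integers, which rational data can be scaled to satisfy.

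**Corollary 5** *Consider the real version of (R1UC), with convex nondecreasing risk measures.*

*(a) Suppose that the cost on each zone is $\Lambda$-Lipschitz, and that $\rho^v(z+t\mathbf 1)=\rho^v(z)+t$ at every inner node. If the problem is feasible, a feasible solution within $\varepsilon$ of the optimum can be found with $O\big(\tau^+nNM^2\log(U+Un\Lambda/\varepsilon)\big)$ oracle calls.*

*(b) Suppose that all data are rational, the zone costs are explicitly given convex piecewise-linear functions, and each $\rho^v$ has the form (4) with $\Pi_v$ given by linear inequalities. Then an exact optimum can be found in time polynomial in the binary length of the input.*

*Proof.* (a) Let $\eta\le1$ be the largest power of two with $n\Lambda\eta\le\varepsilon$. Round every output of a feasible solution down to a multiple of $\eta$. Rounding is monotone and commutes with integer shifts, so it preserves (1), (2) and membership in zones. Each $g_v$ grows by at most $\Lambda\eta$. By monotonicity and translation equivariance in (3), $Z_o$ grows by at most $n\Lambda\eta$. Now apply Theorem 1 on the grid of mesh $\eta$, assigning each shared endpoint to a zone that attains its cost.

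(b) Call a feasible choice of the commitments, together with one zone at each committed node, a *pattern*. For a fixed pattern, monotonicity allows us to replace (3) by the inequalities $Z_v\ge g_v+\rho^v((Z_c)_c)$. Dualizing each maximum in (4) then gives a linear program of polynomial size.

Linear programs can be solved in polynomial time and have optimal values of polynomial length [12]. So there is a polynomially bounded $Q$, computable from the input length, such that the optimal value of every pattern has denominator at most $2^Q$. Two distinct such values differ by at least $2^{-2Q}$. The solution given by (a) with $\varepsilon=2^{-2Q-1}$ therefore has an optimal pattern, and one linear program gives an exact optimum.

It remains to bound the cost of the oracle calls. Each call to $\rho^v$ is a linear program. Every finite value computed is a sum of at most $N$ node costs, each multiplied by at most $n$ coordinates of vertices of the polytopes $\Pi_v$. All these numbers have polynomial length. ∎

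Part (b) includes nested CVaR, the robust problem, and distributionally robust problems with a polyhedral ambiguity set at each node.

## 6 Limits of the approach

We first show that the exponent in Theorem 3 is optimal, even without risk aversion.

**Proposition 6** *For every $j\ge0$ there is an instance with expected costs and convex piecewise-linear generating costs that has a node $v$ with $N_v=2^{j+2}-3$ and $\kappa(V_v^0)\ge N_v^2/24$. The optimal commitment at $v$ changes at least $N_v^2/12$ times as the output of its parent increases.*

*Proof.* Take $\tau^+=1$, set all $e^w=0$ and forbid start-ups, so that all $K_w=0$. For the moment, allow all integer outputs, and let shutting down be either always allowed or always forbidden at each node.

For $\sigma,\delta>0$, put
$$\psi_{\sigma,\delta}(D)=\sigma\max\{D-4\delta,\ 2D-6\delta\}.$$
We call $T_v$ a *$(k,\delta)$-comb* if three conditions hold. The ramp limits into $v$ are zero. Shutting down at $v$ is allowed. Finally, for some $\sigma>0$,
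$$\min\{V_v^0(p),\,4\sigma\delta\}=\min\{\psi_{\sigma,\delta}(D(p)),\,4\sigma\delta\}, \tag{14}$$
where $D(p)$ is the distance from $p$ to the set of *teeth* $\{0,8\delta,\dots,8(k-1)\delta\}$.

For a comb, $W_v=\min\{\psi_{\sigma,\delta}(D),0\}$, which vanishes where $D\ge3\delta$. A single leaf with cost $\psi_{1,\delta}(|p|)$ is a $(1,\delta)$-comb.

Given a $(k,\delta)$-comb $T_v$ with $\delta$ divisible by $4$, we build a $(4k-1,\delta')$-comb, where $\delta'=\delta/4$ and $\sigma'=\sigma/4$. Take a path $v_1,v_2,v_3$. Below $v_3$ attach two copies of $T_v$, each with probability $1/2$, and translate all costs of the second copy by $4\delta$. Their expected contribution is
$$G(p)=\tfrac12\big(W_v(p)+W_v(p-4\delta)\big).$$
Let $D'$ be the distance to the $4k-1$ points $0,2\delta,\dots,(8k-4)\delta$, whose spacing is $8\delta'$. Direct substitution gives
$$2G(p)=\sigma(p-4\delta)\quad\text{on }[0,\delta],\qquad 2G(p)=\sigma(p-4\delta)+2\sigma(\delta-p)\quad\text{on }[\delta,2\delta].$$
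Both expressions equal $\sigma(D'(p)-4\delta)$. By symmetry, the same formula holds between any two adjacent teeth of the two copies, and hence on all of $[0,(8k-4)\delta]$. Outside this interval only one copy contributes. There, the formula holds while $D'\le\delta$, and $2G\ge-3\sigma\delta$ beyond. So $G_0=G+2\sigma\delta$ satisfies
$$\min\{G_0,\,8\sigma'\delta'\}=\min\{2\sigma'D',\,8\sigma'\delta'\}. \tag{15}$$

Forbid shutting down at $v_2$ and $v_3$, and set all ramp limits into these two nodes to $\delta'$. Give $v_1,v_2,v_3$ the linear costs $\sigma'p$, $-2\sigma'p$ and $\sigma'p$. If the two successive output increments are $\xi_1$ and $\xi_2$, these costs add up to $\sigma'(\xi_2-\xi_1)$. For a fixed total increment $\xi$ with $|\xi|\le2\delta'$, the least value of this sum is $\sigma'(|\xi|-2\delta')$. After adding a suitable constant to the cost of $v_1$, we obtain
$$V_{v_1}^0(p)=\min_{|\xi|\le2\delta'}\{G_0(p+\xi)+\sigma'|\xi|\}-4\sigma'\delta'.$$

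By (15), replacing $G_0$ by $2\sigma'D'$ does not alter $\min\{V_{v_1}^0,4\sigma'\delta'\}$. After this replacement, the best $\xi$ moves as far as possible towards the nearest new tooth. The inner minimum is then $\sigma'D'(p)$ if $D'(p)\le2\delta'$, and $2\sigma'D'(p)-2\sigma'\delta'$ otherwise. This is (14) for the new parameters. With zero ramp limits into $v_1$ and shutting down allowed there, $T_{v_1}$ is a $(4k-1,\delta')$-comb.

Start from $\delta=4^j$ and repeat the construction $j$ times. The resulting comb $T_v$ has $N_v=2^{j+2}-3$ nodes and
$$k=\frac{2\cdot4^j+1}{3}\ge \frac{N_v^2}{24}$$
teeth. By (14), $V_v^0$ equals $-4\sigma\delta$ at the teeth and $2\sigma\delta$ at distance $4\delta$ from them. So no interval of convexity contains two teeth. If $v$ is given a parent, the optimal commitment at $v$ changes at least $2k$ times.

Finally, translate the instance to the middle of $[0,U]$. For large $U$, the bounds $0$ and $U$ cannot be reached from the outputs considered above. Shutting down is then allowed by setting $\bar u=U$ and forbidden by setting $\bar u=0$. ∎

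The zero ramp limits are only a convenience. All the functions above are Lipschitz with constants independent of $\delta$. Replacing the zero limits by $1$ therefore changes them by an amount bounded independently of $\delta$, and the alternation of signs survives if the initial $\delta$ is large enough.

We next consider a risk measure applied once, to the total cost $\Gamma$ of a scenario, in place of the nested objective (3).

**Proposition 7** *Minimizing $\mathbb E[\Gamma]+\mathrm{CVaR}_{1/3}[\Gamma]$ is NP-hard, even with a single output level and $\tau^+=\tau^-=1$.*

*Proof.* We reduce from Subset Sum, which asks whether some of the positive integers $w_1,\dots,w_k$ add up to $B$.

The root has two children. One is a leaf of probability $1/3$, whose cost is $B$ whether the unit is on or off. The other begins a path $v_1,\dots,v_{k+1}$ that ends in a leaf of probability $1/3$. Each $v_i$ with $i\le k$ has a further child $y_i$, which is a leaf of probability $1/(3k)$.

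Let $P_i$ be the probability of reaching $v_i$, and put $\beta_i=3k(P_i+\frac12)w_i$. For $i\le k$, being on costs $w_i$ at $v_i$ and $-\beta_i$ at $y_i$, and starting up at $y_i$ costs $\beta_i$. All other costs are zero, and constraints (1) and (2) are not binding.

The least cost at $y_i$ is $-\beta_ix_{v_i}$, and it is optimal to incur it. With $s=\sum_{i\le k}w_ix_{v_i}$, we get $\mathbb E[\Gamma]=B/3-s/2$. The two scenarios of probability $1/3$ cost $B$ and $s$, and every other scenario costs at most $s$. Hence $\mathrm{CVaR}_{1/3}[\Gamma]=\max\{B,s\}$, and the objective equals
$$\tfrac56B+\tfrac12|s-B|.$$
Its minimum is $5B/6$ exactly when the Subset Sum instance has a solution. ∎

## 7 Conclusions

On a scenario tree, a unit that is on can remain on over exponentially many subtrees. For convex costs and nested convex nondecreasing risk measures, $O(N^2)$ of these suffice to contain an optimal choice for every current output, and this order cannot be improved. Optimal policies therefore have short descriptions, and bisection finds them from evaluations of the costs and risk measures alone. The same holds for piecewise convex costs, with $N$ replaced by the total number of zones.

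Two questions remain open.

- **Running time.** Every evaluation traverses a whole subtree, so the algorithm is cubic in $N$ for a fixed horizon, although the policy has quadratic size. Sharing work between evaluations may narrow this gap. Our bounds are for the worst case, and we have not tested the method computationally.

- **Ramping costs.** If changes of output carry a general convex cost, the optimal move is no longer the projection (9). A different way of evaluating the value functions would then be needed.
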